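# Regret against the best rotation-invariant forecast in functional regression with noisy, dependent and non-Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar response is to be forecast from a functional time series, observed with white Gaussian noise at $p$ grid points over $T$ periods. We ask whether a single procedure can match the best rotation-invariant forecast for every underlying model. We assume that the eigenfunctions are orthogonal on the grid and that the score processes are mutually independent and sub-Gaussian. The scores may be serially dependent and non-Gaussian, and they follow at most $M$ unknown laws from a class of controlled entropy. No smoothness, eigenvalue gap or bound on the number of factors below $p$ is imposed. For $p\ge T$, $M\le\sqrt T$ and classes containing the i.i.d. three-point laws, the minimax time-averaged regret is $\min\{1,(M\sqrt p/T)^{1/2}\}$ up to logarithmic factors. It is attained by a Bayesian mixture, for which we give no efficient algorithm. There are models on which this mixture is consistent while no forecast that is linear in the responses is uniformly consistent.

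## 1 Introduction

Let $(X_t)$ be a stationary sequence of centred random curves on $[0,1]$, recorded at common points $\boldsymbol s=(s_1,\dots,s_p)$. The data are

$$Z_t=X_t(\boldsymbol s)+U_t,\qquad Y_t=\widetilde Y_t+\varepsilon_t,\qquad \widetilde Y_t=\int_0^1\beta(s)X_t(s)\,ds,\qquad 1\le t\le T. \tag{1}$$

At time $t$ we forecast $\widetilde Y_t$ from $Z_1,\dots,Z_t$ and $Y_1,\dots,Y_{t-1}$.

Prediction in this model was studied by Cai and Hall (2006) and Crambes et al. (2009). Bounds that account for discretization and noise have recently been obtained by Cai and Li (2026), Sphabmixay (2026) and Yan and Yao (2026). These results concern classes of slopes or curves with prescribed regularity.

Hörmann and Jammoul (2021) take another view. They treat $Z_t$ as a vector that follows a factor model, and they regress $Y_t$ on estimated factor scores. For a fixed number of factors they obtain an error of order $T^{-1/2}+p^{-1/2}$, allowing rough, dependent and non-Gaussian curves. They conclude that a multivariate treatment is adequate. Related bounds for independent data are given by Bing et al. (2021).

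This conclusion leaves open *which* multivariate method should be used. We call a forecast *multivariate* if it is unchanged when one orthogonal matrix is applied to all the $Z_t$. Examples are static and dynamic principal component regression, ridge regression, partial least squares and radial kernel methods. Neural networks with isotropic initialization, trained by gradient descent, are a randomized example (Ng, 2004). For each model there is a best multivariate forecast, and it depends on the model. We ask whether one procedure can match it in all models at once.

The closest results we know of concern independent observations. Dicker (2016) shows that ridge regression is asymptotically optimal among equivariant rules for isotropic Gaussian covariates. For other covariances, optimality has been established within families of spectral filters. Lecoiu et al. (2026) treat spiked covariances, Lu et al. (2026) Krylov spaces, and Dang et al. (2026) Gaussian covariates with measurement error. Our benchmark is the class of *all* rotation-invariant rules, in the spirit of Robbins (1951), Greenshtein and Ritov (2009) and Orlitsky and Suresh (2015).

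We work with white Gaussian noise and mutually independent score processes that follow at most $M$ unknown laws. Under the assumptions of Sections 2 and 4, the answer is governed by

$$\varrho=\left(\frac{M\sqrt p}{T}\right)^{1/2}.$$

One forecast has time-averaged regret at most of order $\varrho\log^8T$. For $p\ge T$ and $M\le\sqrt T$, discrete scores show that no multivariate forecast can guarantee less than a multiple of $\min\{1,\varrho/\log^3T\}$. With a common score law, the critical grid size is therefore $p\approx T^2$. We also show that forecasts linear in the responses cannot attain the benchmark.

Section 2 introduces the factor model and the benchmark. Section 3 defines the forecast, and Section 4 contains the results. Section 5 concludes. All proofs are in the Appendix.

## 2 The factor model and the best multivariate forecast

Suppose that $X_t=\sum_{j\le L}\sqrt{\lambda_j}f_{tj}\varphi_j$ with $L\le p$, and that the vectors $\varphi_j(\boldsymbol s)$ are orthogonal. Write $\sqrt{\lambda_j}\varphi_j(\boldsymbol s)=a_jv_j$ with $|v_j|=1$, and put $b_j=\sqrt{\lambda_j}\int\beta\varphi_j$. After padding with zeros, (1) becomes

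$$Z_t=\sum_{j=1}^p a_jf_{tj}v_j+U_t,\qquad Y_t=\sum_{j=1}^p b_jf_{tj}+\varepsilon_t. \tag{2}$$

We work with (2) from now on. All parameters may change with $T$, while $A\ge1$ is a fixed constant.

**Assumption 1.** *The vectors $v_1,\dots,v_p$ are orthonormal, $a_j\ge0$, $\sum_ja_j^2\le Ap$ and $\sum_jb_j^2\le A$.*

The two inequalities bound the average variance of the curves and the variance of the response. There is no bound on $\|\beta\|$. Thus $\widetilde Y_t$ may also be a point evaluation or a derivative of $X_t$. Theorem 1 will allow small departures from (2).

Let $K_t=(Z_r'Z_u)_{r,u\le t}$ be the Gram matrix. Multivariate forecasts are exactly the functions measurable with respect to $\mathcal G_t=\sigma(K_t,Y_1,\dots,Y_{t-1})$. The best one and its risk are

$$Y_t^*=E(\widetilde Y_t\mid\mathcal G_t),\qquad R_t^*=E(Y_t^*-\widetilde Y_t)^2.$$

The oracle $Y_t^*$ may use the true $a_j$, the true $b_j$ and the exact laws of the scores. It lacks only the orientation of the $v_j$. The *regret* of a multivariate forecast is

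$$\operatorname{Reg}(\widehat Y)=\frac1T\sum_{t=1}^T\left\{E(\widehat Y_t-\widetilde Y_t)^2-R_t^*\right\}=\frac1T\sum_{t=1}^TE(\widehat Y_t-Y_t^*)^2 .$$

This criterion remains meaningful when there are so many relevant factors that $R_t^*$ does not tend to zero.

## 3 Mixing over factor models

Model (2) has $2p$ coefficients, and they cannot all be learned when $p\ge T$. However, the law of $(K_T,Y_1,\dots,Y_T)$ does not depend on the order of the factors. We will show that it is close to a mixture of models in which only a few different parameter values occur, each repeated many times. Our forecast averages over such models.

The inputs are $T$, the constant $A$, and finite approximations $\mathcal Q_\epsilon$ of a class $\mathcal Q$ of score laws (see Assumption 4). Let $\mathbb G$ be the set of multiples of $1/(Tp)$ in $[-Ap,Ap]$. All draws below are uniform.

**Core algorithm:**

1. Draw $M'\in\{1,\dots,T\}$ and $\epsilon\in\{2^{-1},\dots,2^{-T}\}$. Then draw $M'$ laws from $\mathcal Q_\epsilon$.
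2. Draw the two noise variances from the positive points of $\mathbb G$.
3. Draw $D\in\{1,\dots,p\}$. Then draw $D$ triples $(a,b,Q)$, with $a,b\in\mathbb G$ and $Q$ among the laws from step 1.
4. Draw non-negative integer multiplicities $d_1+\dots+d_D=p$. Form model (2) with independent score processes, using the $i$th triple $d_i$ times.
5. Let $\bar P$ be the resulting mixture law of $(K_T,Y_1,\dots,Y_T)$, and set
$$\widehat Y_t=\bar E\big([Y_t]\mid\mathcal G_t\big),$$
where $[y]$ denotes $y$ clipped to $[-\log T,\log T]$.

**Remark 1.** The forecast is deterministic, since the draws only define a finite prior. It does not use $M$, the number of factors or the noise variances.

**Remark 2.** As in Hörmann and Jammoul (2021), the new curve is processed together with the old ones. In contrast to their predictor, ours is nonlinear in the responses, and we know of no efficient way to compute it. Our results describe what is statistically possible.

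## 4 Theoretical bounds for the regret

### 4.1 Assumptions

**Assumption 2.** *The $U_{ti}$ are i.i.d. $N(0,\sigma_U^2)$ and the $\varepsilon_t$ are i.i.d. $N(0,\sigma_\varepsilon^2)$, with both variances in $[1/A,A]$. The two noise arrays and the signals are independent.*

**Assumption 3.** *The processes $(f_{tj})_t$, $1\le j\le p$, are mutually independent. Their laws belong to $\mathcal Q$, and at most $M$ different laws occur.*

**Assumption 4.** *(a) Under each law in $\mathcal Q$, the process $(f_t)$ is centred and strictly stationary, with $E\exp(f_t^2/A)\le2$ and $\sum_h|\operatorname{Cov}(f_0,f_h)|\le A$.*

*(b) For each $\epsilon\in(0,1)$ there is a set $\mathcal Q_\epsilon\subset\mathcal Q$ with*
$$\log|\mathcal Q_\epsilon|\le A\epsilon^{-1}\log^2(e/\epsilon),$$
*such that every law in $\mathcal Q$ can be coupled with a member of $\mathcal Q_\epsilon$ so that $\sup_tE(f_t-\tilde f_t)^2\le\epsilon^2$.*

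Assumption 4 is nonparametric. For fixed $A_0$ and $\rho<1$, consider all linear processes $f_t=\sum_{h\ge0}\psi_he_{t-h}$ with $|\psi_h|\le A_0\rho^h$. Let the i.i.d. centred innovations have an *arbitrary* distribution with $E\exp(e_t^2/A_0)\le2$. This class satisfies the assumption for a suitable $A$ (Lemma 3). In particular, it covers stable ARMA scores with unknown and possibly discrete innovations.

Compared with Hörmann and Jammoul (2021), we ask more of the noise and of the joint law of the scores. In return we need no lower bound on any eigenvalue, and the number of factors may exceed $T$.

### 4.2 Regret rates

**Theorem 1.** *Let Assumptions 1–4 hold. There is a constant $C$, depending only on $A$, such that for all $T\ge3$ and $p,M\ge1$,*

$$\operatorname{Reg}(\widehat Y)\le C\varrho\log^8T .$$

*More generally, add remainders $R_t\in\mathbb R^p$ to $Z_t$ and $r_t\in\mathbb R$ to $\widetilde Y_t$. Suppose that the scores and remainders are jointly independent of the noise, and that $E|R_t|^2+Er_t^2\le\Delta$ for all $t$. Then the bound holds with the additional term $C\Delta\log^2T$.*

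The remainder can absorb a small tail of the Karhunen–Loève expansion or a small lack of orthogonality on the grid. The proof also bounds the Kullback–Leibler divergence between our predictive distributions and those of the oracle.

Stationarity yields a statement for a single forecast. Fix $1\le T_0<T$. For each $t\in\{T_0+1,\dots,T\}$, apply the rule $\widehat Y_t$ to the last $t$ curves and the $t-1$ responses known among them. Let $\bar Y_T$ be the average of these forecasts.

**Corollary 2.** *Under Assumptions 1–4,*

$$E(\bar Y_T-\widetilde Y_T)^2\le R_{T_0}^*+C\,\frac{T}{T-T_0}\,\varrho\log^8T .$$

Hence, if $\varrho\log^8T\to0$, a vanishing fraction of extra observations suffices to match every multivariate method, including one designed for the true model.

The next result shows that $\varrho$ is the correct rate.

**Theorem 3.** *Let $A\ge10$, and let $\mathcal Q$ contain all centred i.i.d. processes with values in $\{-1,1,2\}$. There are absolute constants $c,T_1>0$ with the following property. If $T\ge T_1$, $p\ge T$ and $M\le\sqrt T$, then for every multivariate forecast there is a model satisfying Assumptions 1–3 in which*

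$$\operatorname{Reg}\ge c\min\{1,\varrho/\log^3T\}.$$

*The model can be taken of the form (1), with an equidistant grid and with trigonometric polynomials as curves and slope.*

In the setting common to Theorems 1 and 3, uniformly vanishing regret is therefore possible if $M\sqrt p\le T/\log^{17}T$. It is impossible if $M\sqrt p\ge T\log^6T$. The lower bound uses independent curves, so the serial dependence allowed by Assumption 4 costs at most logarithmic factors.

The rate has a simple interpretation. The oracle benefits from its knowledge only if it can tell the factors apart. It can do so through their law, their amplitude $a_j$ and their coefficient $b_j$, the last two being visible at resolution $T^{-1/2}$. With $k$ factors, Assumption 1 leaves room for about $\sqrt{Tp/k}$ amplitudes and $\sqrt{T/k}$ coefficients. Solving $k=M\sqrt{Tp/k}\sqrt{T/k}$ gives $k=T\varrho$ distinguishable factors, and each costs $1/T$.

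Finally, we show that no reweighting of factor scores based on the curves alone can replace $\widehat Y$. Call a forecast *linear* if it equals $\sum_{t<T}w_tY_t$, where the $w_t$ are arbitrary functions of $Z_1,\dots,Z_T$. Linear forecasts need not be multivariate.

**Theorem 4.** *Let $A$ and $\mathcal Q$ be as in Theorem 3, and let Assumption 4 hold. For $T\ge T_1$ and $p\ge T\log^2T$ there is a finite family of models, satisfying Assumptions 1–3 with $M=1$, for which the following hold.*

*(a) Every linear forecast has mean squared error at least $c>0$ in one of the models.*

*(b) With $T_0=\lfloor T/2\rfloor+1$, we have $E(\bar Y_T-\widetilde Y_T)^2\le Cp^{1/4}T^{-1/2}\log^8T$ in all of them.*

Part (a) covers factor regression, ridge regression and smoothing splines whenever their tuning parameters are fixed or chosen from the curves. It does not cover tuning that uses the responses.

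## 5 Conclusion

For noisy curves with independent score processes, the multivariate approach has an asymptotically best member when $M\sqrt p$ is small compared with $T$. This holds for serially dependent scores with unknown innovation laws. For $p\ge T$ and $M\le\sqrt T$, the condition is sharp up to logarithms. The best member is in general not a linear regression on factor scores.

Several questions remain open. We have not treated noise that is correlated along the grid, or scores that are merely uncorrelated. The lower bound uses discrete scores, so smaller classes of laws may allow faster rates. Most importantly, we do not know how much of the bound can be achieved in polynomial time.

## Appendix A: Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathcal L$ for the law and $\mathrm{KL}$ for the Kullback–Leibler divergence. Constants $c,C$ may change from line to line. They depend only on $A$ in Section A.2, and they are absolute in Sections A.3 and A.4, except where Corollary 2 is used.

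### A.1 Technical lemmas

The first lemma is a form of the shifted composition rule of Altschuler and Chewi (2023).

**Lemma 1.** *Let $\xi,\xi'$ be random vectors on one probability space, and let $\nu$ be a law. Let $\gamma$ be a centred Gaussian law with covariance at least $s^2I$. Then*

$$\mathrm{KL}(\mathcal L(\xi)*\gamma\,\|\,\nu*\gamma)\le\mathrm{KL}(\mathcal L(\xi')\,\|\,\nu)+\frac{E|\xi-\xi'|^2}{2s^2}.$$

*Proof.* Take independent $g\sim\gamma$ and $\zeta\sim\nu$, and apply the chain rule to the pairs $(\xi',\xi+g)$ and $(\zeta,\zeta+g)$. Given that the first coordinate equals $x$, convexity bounds the divergence of the second coordinates by $E(|\xi-x|^2\mid\xi'=x)/(2s^2)$. Now discard the first coordinate. ∎

The next lemma combines two known devices. One is moment matching for Gaussian mixtures (Ghosal and van der Vaart, 2001; Wu and Yang, 2020). The other compares sampling with and without replacement (Stam, 1978; Tang and Polyanskiy, 2023). Sharper bounds for the second step are due to Han and Niles-Weed (2024). Let $\phi$ be the standard normal density on $\mathbb R^2$.

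**Lemma 2.** *Let $\vartheta_1,\dots,\vartheta_d$ lie in an axis-parallel unit square. Let $\Pi$ be a uniform random permutation, and let $g_i$ be independent with density $\phi$. There is a probability measure $\pi$, carried by at most $C\log^2(ed)$ of the points, such that*

$$\mathrm{KL}\Big(\mathcal L\big((\vartheta_{\Pi(i)}+g_i)_{i\le d}\big)\,\Big\|\,(\pi*\phi)^{\otimes d}\Big)\le C\log(ed).$$

*Proof.* Translate the points to have mean zero. All coordinates are then bounded by one. Choose an integer $1\le q\le C\log(ed)$ with $\sum_{u>q}2^u/u!\le1/d$.

By Carathéodory's theorem, some $\pi$ on at most $(q+1)^2$ of the points has the same moments $m_\alpha$, $|\alpha|\le q$, as their empirical measure. Since $\pi$ is centred, Jensen's inequality gives $\pi*\phi\ge e^{-1}\phi$. Moreover,
$$\int\frac{\phi(x-u)\phi(x-v)}{\phi(x)}\,dx=e^{u'v}.$$
Bounding $\mathrm{KL}$ by the $\chi^2$ divergence, we obtain for every $\pi'$ on the points

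$$\mathrm{KL}(\pi'*\phi\,\|\,\pi*\phi)\le e\sum_{\alpha\in\mathbb N_0^2}\frac{(m_\alpha(\pi')-m_\alpha(\pi))^2}{\alpha!}.$$

Apply the chain rule. By convexity, we may condition on $\Pi(1),\dots,\Pi(i-1)$ in the $i$th term. The $i$th observation then has law $\pi_r*\phi$, where $\pi_r$ is the empirical measure of a uniform subset of size $r=d-i+1$.

Each moment of $\pi_r$ is unbiased for the corresponding moment of all the points, with variance at most $1/r$. Hence
$$E(m_\alpha(\pi_r)-m_\alpha(\pi))^2\le 1/r+4\cdot\mathbf 1\{|\alpha|>q\}.$$
The total divergence is at most $e\sum_{r\le d}(e^2/r+4/d)$. ∎

**Lemma 3.** *The linear processes of Section 4.1 satisfy Assumption 4 with $A=A(A_0,\rho)$.*

*Proof.* Part (a) follows from the summability of the coefficients.

For (b), put $\ell=\log(e/\epsilon)$. Keep the first $C\ell$ coefficients and round them to multiples of $\epsilon/\ell$. Clip the innovations at $B=C\sqrt\ell$, and round them to a grid of mesh $\epsilon$, which has $N\le CB/\epsilon$ points. Round the probabilities to multiples of $\epsilon^2/(NB^2)$.

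There are at most $\exp(C\epsilon^{-1}\ell^2)$ resulting descriptions. If two processes have the same description, their innovations can be coupled with mean squared difference at most $C\epsilon^2$. Their coefficients are within $C\epsilon$ in $\ell^1$. Hence $E(f_t-\tilde f_t)^2\le C\epsilon^2$. Choose one process for each description and rescale $\epsilon$. ∎

### A.2 Proofs of Theorem 1 and Corollary 2

Since $|\widehat Y_t|\le\log T$, Theorem 1 is trivial if $\varrho>1$ or if $T$ is bounded. So let $T$ be large and $\varrho\le1$. Put $k=T\varrho$. Then $\sqrt T\le k\le T$, $p\le T^2$ and $M\le T$.

**Lemma 4.** *The true law $P$ of $(K_T,Y_1,\dots,Y_T)$ satisfies*

$$\mathrm{KL}(P\,\|\,\bar P)\le C(k\log^6T+T\Delta).$$

*Proof.* By rotation invariance we may take the $v_j$ to be the coordinate vectors. Write $f_j=(f_{1j},\dots,f_{Tj})'$.

*Step 1: discretization.* Let $\epsilon$ be the largest power of $1/2$ not exceeding $\frac12\sqrt{\varrho/p}$. Since $M\sqrt p=T\varrho^2$, we have

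$$Tp\epsilon^2\le k,\qquad M/\epsilon\le4T\varrho^{3/2}\le4k,\qquad \epsilon\ge T^{-2}. \tag{3}$$

Replace each of the $M$ laws by its approximation in $\mathcal Q_\epsilon$, coupling the score processes independently over $j$. Round all $a_j$, all $b_j$ and both variances towards zero to points of $\mathbb G$.

The data array can be written as $\xi+g+g'$. Here $g$ and $g'$ are independent Gaussian arrays, each with half the rounded noise variances. The array $\xi$ contains the signals, the remainders and the leftover noise. All variances in $g$ and $g'$ are at least $s^2:=1/(4A)$.

From now on $a_j,b_j,f_j,\sigma_U^2,\sigma_\varepsilon^2$ denote the replaced quantities. Put

$$\xi^\circ=\Big(a_1f_1,\dots,a_pf_p,\ \sum_jb_jf_j\Big).$$

Assumption 1 and (3) give

$$E|\xi-\xi^\circ|^2\le C(Tp\epsilon^2+1+T\Delta)\le C(k+T\Delta). \tag{4}$$

*Step 2: cells.* Let $\kappa_j$ be the largest number $2^{-i}T^{-1/2}$, with $i\ge0$ an integer, that does not exceed $\max(|b_j|,p^{-1/2})$. Then $\sum_j\kappa_j^2\le A+1$, and the $\kappa_j$ take at most $C\log T$ values. Also, $|b_j|<2\kappa_j$ whenever $\kappa_j<T^{-1/2}$.

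For a large constant $C_1$ define

$$h_0=\frac1{C_1\sqrt{T\log T}},\qquad h_j=\frac{\kappa_j}{C_1\log T}.$$

Two indices belong to the same *cell* if they agree in their score law, in $\kappa_j$, in $\lfloor a_j/h_0\rfloor$ and in $\lfloor b_j/h_j\rfloor$.

We count the non-empty cells. At most $2Ak$ indices have $a_j>\sqrt{p/k}$ or $|b_j|>k^{-1/2}$. Among the others, $\lfloor a_j/h_0\rfloor$ takes at most $C\sqrt{(Tp/k)\log T}$ values. The pair $(\kappa_j,\lfloor b_j/h_j\rfloor)$ takes at most

$$C\log^2T+C\sqrt{T/k}\,\log T\le C\sqrt{T/k}\,\log^2T$$

values. Since $MT\sqrt p=k^2$, the number of cells satisfies

$$N\le2Ak+C\,\frac{MT\sqrt p}{k}\log^{5/2}T\le Ck\log^{5/2}T. \tag{5}$$

*Step 3: a good event for the scores.* Let $\mathcal E$ be the event that

$$\max_jh_0^2|f_j|^2\le s^2\qquad\text{and}\qquad\Big\|\sum_jh_j^2f_jf_j'\Big\|\le s^2 .$$

By Assumption 4(a), $\max_j|f_j|^2\le C_0T\log T$ with probability at least $1-T^{-30}$. This gives the first condition when $C_1$ is large.

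For the second we use the matrix Chernoff inequality (Tropp, 2012). It states that independent positive semidefinite $T\times T$ matrices $H_j$ with $\|H_j\|\le R$ satisfy
$$P\Big(\Big\|\sum_jH_j\Big\|\ge x\Big)\le T2^{-x/R}\qquad\text{for }x\ge6\Big\|\sum_jEH_j\Big\|.$$
Take $H_j=h_j^2f_jf_j'\mathbf 1\{|f_j|^2\le C_0T\log T\}$ and $x=s^2$. We may use $R=C_0/(C_1^2\log T)$. Since $Ef_jf_j'\preceq AI$, we have $\|\sum_jEH_j\|\le A(A+1)/(C_1\log T)^2$. Thus $P(\mathcal E^c)\le2T^{-30}$ for large $C_1$.

*Step 4: shuffling within cells.* Let $\Pi$ be an independent uniform permutation that preserves every cell. Use it to permute the first $p$ columns of $\xi$ and $\xi^\circ$, and call the results $\xi_\Pi$ and $\xi_\Pi^\circ$. The Gram matrix and responses computed from $\xi_\Pi+g+g'$ still have law $P$.

Within a cell the score paths are i.i.d. Therefore

$$\xi^\circ_\Pi\overset d=\Big(a_{\Pi(1)}f_1,\dots,a_{\Pi(p)}f_p,\ \sum_jb_{\Pi(j)}f_j\Big), \tag{6}$$

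where $\Pi$ is independent of $F=(f_1,\dots,f_p)$.

In each cell the points $(a_j/h_0,b_j/h_j)$ lie in a unit square, so Lemma 2 provides a measure $\pi$ for that cell. Define $\zeta$ as in (6), except that each parameter pair is drawn independently from the rescaled measure $\pi$ of its cell.

Fix $F\in\mathcal E$. Consider the noisy parameter pairs

$$(\alpha_j,\beta_j)=(a_{\Pi(j)}+h_0g_{j1},\ b_{\Pi(j)}+h_jg_{j2}),$$

where $g_{j1},g_{j2}$ are independent standard normal variables. Form $\alpha_jf_j$ for each $j$, and form $\sum_j\beta_jf_j$. Add to them independent centred Gaussian vectors with respective covariances

$$\tfrac12\sigma_U^2I-h_0^2f_jf_j'\qquad\text{and}\qquad\tfrac12\sigma_\varepsilon^2I-\sum_jh_j^2f_jf_j' .$$

These matrices are positive semidefinite on $\mathcal E$. The result has the conditional law of (6) plus $g$. The same Markov kernel, applied to the independently drawn pairs with the same perturbations, gives the conditional law of $\zeta+g$.

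By data processing, independence between cells and Lemma 2, these conditional laws have divergence at most $CN\log T$.

For $F\notin\mathcal E$, convexity bounds the divergence by $Cp^2\sum_j|f_j|^2$. By the Cauchy–Schwarz inequality, this contributes at most $C$ in expectation. Averaging over $F$, we obtain

$$\mathrm{KL}\big(\mathcal L(\xi_\Pi^\circ+g)\,\|\,\mathcal L(\zeta+g)\big)\le CN\log T.$$

Apply Lemma 1 to $\xi_\Pi+g$ and $\xi_\Pi^\circ+g$, with $\gamma=\mathcal L(g')$, and use (4). If $P'$ denotes the law of the Gram matrix and responses computed from $\zeta+g+g'$, then

$$\mathrm{KL}(P\,\|\,P')\le C(N\log T+k+T\Delta). \tag{7}$$

*Step 5: prior mass.* The law $P'$ is a convex combination of laws generated by the core algorithm. Each of them uses $M$ score laws from $\mathcal Q_\epsilon$ and at most $CN\log^2T$ different triples. The order of the factors does not affect these laws.

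Each therefore has prior weight at least $e^{-\Lambda}$, where

$$\Lambda=M\log|\mathcal Q_\epsilon|+CN\log^3T\le Ck\log^6T$$

by (3), (5) and Assumption 4(b). Consequently $\bar P\ge e^{-\Lambda}P'$, and $\mathrm{KL}(P\|\bar P)\le\mathrm{KL}(P\|P')+\Lambda$. Together with (7), this proves the lemma. ∎

*Proof of Theorem 1.* The passage from redundancy to prediction is classical; see Yang and Barron (1999). Let $\delta_t$ be the divergence between the conditional laws of $Y_t$ given $\mathcal G_t$ under $P$ and under $\bar P$. Since $\mathcal G_t\subset\sigma(\mathcal G_t,Y_t)\subset\mathcal G_{t+1}$, the chain rule gives

$$\sum_{t\le T}E\delta_t\le\mathrm{KL}(P\,\|\,\bar P).$$

By Pinsker's inequality,
$$\big(\widehat Y_t-E([Y_t]\mid\mathcal G_t)\big)^2\le2\delta_t\log^2T.$$

The variable $Y_t-r_t$ is sub-Gaussian with a constant depending only on $A$. Hence $E(Y_t-[Y_t])^2\le C/T+2\Delta$. Finally, $Y_t^*=E(Y_t\mid\mathcal G_t)$. It follows that

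$$\operatorname{Reg}(\widehat Y)\le\frac{4\log^2T}{T}\,\mathrm{KL}(P\,\|\,\bar P)+\frac CT+4\Delta .$$

Lemma 4 completes the proof. ∎

*Proof of Corollary 2.* By stationarity, $R_t^*$ is non-increasing in $t$. The forecast based on the last $t$ curves has risk $R_t^*+E(\widehat Y_t-Y_t^*)^2$. Average over $T_0<t\le T$, and use convexity and Theorem 1. ∎

### A.3 Recovering discrete scores from the Gram matrix

Put $m=\lfloor T/4\rfloor$ and $\eta=1/\log T$, and let $T$ be large. In this section there are $L$ factors, with scores that are independent over $t$ and $j$ and satisfy

$$P(f_{tj}=2)=q_j,\qquad P(f_{tj}=1)=\frac{1-3q_j}2,\qquad P(f_{tj}=-1)=\frac{1+q_j}2,\qquad 0\le q_j\le\eta^2. \tag{8}$$

These scores are centred and have variance $1+3q_j$. We now write $f_t=(f_{t1},\dots,f_{tL})'$, and we let $F$ be the $m\times L$ matrix with rows $f_1',\dots,f_m'$. The coordinate vectors are denoted by $e_j$.

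We use the following standard bound (Vershynin, 2018, Theorem 4.6.1). The singular values of an $m\times L$ matrix with independent isotropic sub-Gaussian rows lie within $\sqrt m\pm C(\sqrt L+u)$ with probability at least $1-2e^{-u^2}$.

The next lemma is a stable version of the fact that few sign vectors lie in the span of random sign vectors (Odlyzko, 1988). Its middle step is in the spirit of Friedgut et al. (2002).

**Lemma 5.** *There are $c_0\in(0,1/4)$ and $\delta_0>0$ such that, if $L\le c_0T$, the following holds with probability at least $1-e^{-cT}$. The singular values of $F$ lie in $[\sqrt m/2,\,2\sqrt m]$. Moreover, whenever*

$$|Fx-g|\le\delta\sqrt m,\qquad x\in\mathbb R^L,\quad g\in\{-1,1\}^m,\quad\delta\le\delta_0,$$

*the vector $x$ is within $2\delta$ of some $\pm e_j$.*

*Proof.* The first claim follows from the quoted bound. By a union bound, there is also an absolute $c_1>0$ such that, with the required probability, deleting any $c_1m$ or fewer rows leaves the least singular value at least $\sqrt m/2$. Both statements hold for all sufficiently small $c_0$.

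Any $x$ as in the lemma has $|x|\le4$. Put $\omega(u)=||u|-1|$, which is 1-Lipschitz, and fix a small $\tau>0$. For fixed $|x|\le4$, the average $m^{-1}\sum_{t\le m}\omega(f_t'x)$ is within $\tau$ of its mean, except with probability $2e^{-c\tau^2m}$. Take a $\tau$-net with $(C/\tau)^L$ points and use $\|F\|\le2\sqrt m$. If $c_0$ is small in terms of $\tau$, the deviation is at most $C\tau$ uniformly over $|x|\le4$.

For $x$ as in the lemma, the average is at most $\delta_0$. Hence $E\omega(f'x)\le\delta_0+C\tau$, where $f$ is a fresh score vector.

Each score can be coupled with a uniform random sign, with mean squared difference $3q_j$. Let $S$ be the linear combination of these signs with coefficients $x_j$. Then $E\omega(S)\le\delta_0+C\tau+C\eta$. Since $(S^2-1)^2\le\omega(S)^{1/2}(|S|+1)^{7/2}$, the Cauchy–Schwarz inequality gives

$$(|x|^2-1)^2+2\Big(|x|^4-\sum_jx_j^4\Big)=E(S^2-1)^2\le C\big(E\omega(S)\big)^{1/2}.$$

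Both terms on the left are non-negative, and $\max_jx_j^2\ge\sum_jx_j^4/|x|^2$. So $x$ is within $r$ of some $\pm e_j$, where $r$ is as small as we wish if $\delta_0$, $\tau$ and $\eta$ are small. After changing the signs of $x$ and $g$, we may assume $|x-e_j|\le r$.

The set $\mathcal B=\{t:g_t\ne f_{tj}\}$ then satisfies
$$|\mathcal B|\le|g-Fe_j|^2\le(\delta_0+2r)^2m\le c_1m.$$
Outside $\mathcal B$ we have $f_t'(x-e_j)=f_t'x-g_t$. Deleting the rows in $\mathcal B$ gives $\frac12\sqrt m\,|x-e_j|\le\delta\sqrt m$. ∎

**Lemma 6.** *Assume (8), $L\le c_0T$, $\sigma_U=1$ and $T\le p\le Ta^2$, where $\log T\le a\le a_j\le2a$ for $j\le L$. There is a rule which, with probability at least $1-T^{-6}$, recovers $f_t$ exactly for all $m<t\le T$, up to one common signed permutation of the coordinates. Its output at time $t$ is a function of $K_t$.*

*Proof.* Write the first $m$ observations as $Z=FD_aV'+U$, where $D_a=\operatorname{diag}(a_j)$. Put $\widetilde K=ZZ'-pI$. Except with exponentially small probability, we have $\|UV\|\le C\sqrt T$ and $\|UU'-pI\|\le C\sqrt{Tp}\le CaT$. Therefore

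$$\|\widetilde K-FD_a^2F'\|\le CaT. \tag{9}$$

Except with probability $Te^{-c\eta^2T}$, each column of $F$ has at most $2\eta^2m$ entries equal to $2$. We work on these events and on that of Lemma 5.

Call $y\in\mathbb R^m$ *admissible* if

$$|y|<\frac3{a^2\sqrt m}\qquad\text{and}\qquad\operatorname{dist}\big(\widetilde Ky,\{-1,1\}^m\big)<C_2\eta\sqrt m .$$

The vector $y_j=F(F'F)^{-1}D_a^{-2}e_j$ has norm at most $2/(a^2\sqrt m)$. By (9), it satisfies $|\widetilde Ky_j-Fe_j|\le C\eta\sqrt m$. It is thus admissible for a suitable absolute constant $C_2$.

For any admissible $y$, set
$$w=Z'y,\qquad x=D_aV'w=D_a^2F'y+D_aV'U'y.$$
From (9) and $\|ZZ'\|\le CTa^2$ we obtain

$$|w|\le C/a\le C\eta,\qquad|Fx-\widetilde Ky|\le C\eta\sqrt m .$$

Lemma 5 shows that $x$ is within $C\eta$ of some $\pm e_j$. In particular, $\widetilde Ky$ is within $C\eta\sqrt m$ of $\pm Fe_j$. For different indices, the vectors $\pm Fe_j$ are at least $\sqrt{m/2}$ apart.

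Run through the rational vectors in a fixed order. Keep an admissible $y$ if $|\widetilde Ky\pm\widetilde Ky'|>\sqrt m/4$ for both signs and for every $y'$ already kept. The admissible set is open and contains every $y_j$. This rule therefore keeps exactly one vector for each $j$, and it depends only on $K_m$.

For a kept vector $y$ and $t>m$,

$$\sum_{u\le m}y_uZ_u'Z_t=x'f_t+w'U_t=\pm f_{tj}+(x\mp e_j)'f_t+w'U_t .$$

Given the first $m$ observations and their scores, the last two terms are sub-Gaussian with scale $C\eta$. Rounding to the nearest integer returns $\pm f_{tj}$, except with probability $2\exp(-c\log^2T)$. A union bound over $t$ and $j$ finishes the proof. ∎

### A.4 Proofs of Theorems 3 and 4

In both proofs $\sigma_U=\sigma_\varepsilon=1$, and $a_j=b_j=0$ for $j>L$. The inactive factors are given the same law as the first one.

To realize the models in the form (1), take $s_i=(i-\frac12)/p$ and $\varphi_j(s)=\sqrt2\cos(\pi js)$. The vectors $v_j=\varphi_j(\boldsymbol s)/\sqrt p$, $j\le L<p$, are orthonormal. Put

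$$X_t=\sum_{j\le L}\frac{a_j}{\sqrt p}f_{tj}\varphi_j,\qquad\beta=\sum_{j\le L}\frac{b_j\sqrt p}{a_j}\varphi_j .$$

*Proof of Theorem 3.*

*Construction.* Let

$$L=\Big\lfloor T\min\Big\{c_0,\frac{\varrho}{2\log^3T}\Big\}\Big\rfloor,\qquad a^2=\frac p{4L},\qquad h=\frac{\log T}{\sqrt T}.$$

We have $T^{-1/4}\le\varrho\le(p/T)^{1/4}$. It follows that $L\to\infty$, $a\ge\log T$ and $Ta^2\ge p$. Put

$$I=\lfloor a/h\rfloor,\qquad J=\big\lceil1/(h\sqrt L)\big\rceil,\qquad M_0=\lceil M/\log^4T\rceil .$$

Then $M_0\le M$ and $M_0h\le\eta^2$. Moreover,

$$IJM_0\ge\frac{MT\sqrt p}{4L\log^6T}\ge L .$$

We can therefore assign to the $L$ factors *distinct* triples $(a_j,\bar b_j,q_j)$ from

$$\{a+h,\dots,a+Ih\}\times\{0,h,\dots,(J-1)h\}\times\{h,\dots,M_0h\}.$$

For $\chi\in\{-1,1\}^L$, let $b_j=\bar b_j+\chi_j/\sqrt T$, and let the scores follow (8). Then $\sum_ja_j^2\le p$ and $\sum_jb_j^2\le4$, so Assumptions 1–3 hold.

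*The oracle.* We claim that, for every $\chi$,

$$R_t^*\le T^{-2}\qquad\text{for }t>2m. \tag{10}$$

Let $F_2$, $Z_{(2)}$ and $Y_{(2)}$ collect the scores and data at times $m+1,\dots,2m$. Put $u_j=F_2(F_2'F_2)^{-1}e_j$. By Lemma 5, $|u_j|^2\le C/T$ for all $j$ with probability at least $1-e^{-cT}$. Define

$$\hat b_j=u_j'Y_{(2)},\qquad\hat a_j^2=u_j'\big(Z_{(2)}Z_{(2)}'-pI\big)u_j .$$

Let $\hat q_j$ be the relative frequency of the value $2$ in the $j$th column of $F_2$.

Given $F_2$, we have $\hat b_j\sim N(b_j,|u_j|^2)$ and $Z_{(2)}'u_j\sim N(a_jv_j,|u_j|^2I_p)$. Gaussian and $\chi^2$ tail bounds, together with Hoeffding's inequality, show that with probability at least $1-T^{-6}$, for all $j$,

$$|\hat b_j-\bar b_j|+|\hat q_j-q_j|\le C\sqrt{\frac{\log T}T},\qquad|\hat a_j^2-a_j^2|\le C\sqrt{\log T}\Big(\frac a{\sqrt T}+\frac{\sqrt p}T\Big).$$

Since $\sqrt p\le a\sqrt T$, each of the estimates $\hat a_j,\hat b_j,\hat q_j$ is within $h/3$ of the corresponding entry of $(a_j,\bar b_j,q_j)$. In particular, the value $2$ occurs in every column of $F_2$.

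A multivariate rule that knows $\chi$ can now proceed as follows. It recovers the scores by Lemma 6. It fixes the sign of each column by requiring that $2$, rather than $-2$, occurs. It computes the three estimates from $K_t$ and the past responses, and so identifies the index $j$ of each column. Finally it returns $\sum_jb_jf_{tj}=\widetilde Y_t$.

This succeeds with probability at least $1-T^{-5}$. As $|\widetilde Y_t|\le4\sqrt T$, clipping the output at that level proves (10).

*An arbitrary forecast.* Let $\chi$ be uniformly distributed, and reveal all scores up to time $t$ to the forecaster. Let $\mathcal H$ be generated by the scores and responses before time $t$. The vector $f_t$ is independent of $(\mathcal H,\chi)$ and has covariance at least $I_L$. The Bayes risk is therefore at least

$$\frac1T\sum_{j\le L}E\operatorname{Var}(\chi_j\mid\mathcal H)\ge\frac1T\sum_{j\le L}E\operatorname{Var}\big(\chi_j\mid\mathcal H,(\chi_i)_{i\ne j}\big).$$

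Given the scores and the other signs, the two values of $\chi_j$ give Gaussian response vectors with identity covariance. Their means are at distance at most $4$. Each term of the last sum is thus at least an absolute constant $c>0$.

By (10), the regret at each time $t>2m$, averaged over $\chi$, is at least $cL/T-T^{-2}$. At earlier times it is non-negative. Hence $\operatorname{Reg}\ge cL/T$ for some $\chi$, after decreasing $c$. ∎

*Proof of Theorem 4.* Take $L=\lfloor c_0T\rfloor$, $q_j=0$ and $a_j=\sqrt{p/L}\ge\log T$. The $j$th model has $b=e_j$, for $j\le L$. The curves have the same law in all $L$ models.

(a) Let $F$ now contain the scores at times $1,\dots,T-1$. Averaged over the models, the risk of a linear forecast with weight vector $w$ equals

$$E\Big(\frac1L|F'w-f_T|^2+|w|^2\Big).$$

Minimizing over $w$ inside the expectation, and then using Jensen's inequality, bounds this from below by

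$$E\,f_T'(F'F+LI)^{-1}f_T\ge\frac L{E\|F\|^2+L}\ge c .$$

(b) By Lemma 6, the scores after time $m$ are recovered up to a signed permutation. Regress $Y_{(2)}$ on the recovered scores and round the coefficients to integers. With probability at least $1-T^{-5}$, this gives the correspondingly signed and permuted vector $b$, and hence $\widetilde Y_t$ exactly.

So (10) holds again. Since $T_0>2m$, Corollary 2 with $M=1$ gives the claim. ∎
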